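# A CORRELATION-FREE LOWER BOUND ON THE EFFECTIVE SAMPLE SIZE, AND THE CHOICE OF BLOCKS, FOR TRANSFORMED GAUSSIAN RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

*Abstract*: We obtain the Fisher information, and the Godambe information of any block likelihood, for smooth increasing pointwise transformations of a Gaussian field. Unless the marginal law is normal, the effective sample size for location, with the other parameters known, is at least a fixed fraction of the sample size for every correlation matrix. The best such fraction is found. For a known Matérn latent correlation and arbitrary sites, we determine the efficiency loss of every blocking up to constant factors. The advice for Gaussian fields is then reversed. On a cubic grid in $d$ dimensions, with range $\phi$ between one grid step and the side of the grid, $m$ spread-out blocks have efficiency $O\{1/\min(m,\phi^d)\}$. As $\phi\to\infty$, contiguous blocks of size $b$ are asymptotically efficient if $b^2/\phi^d\to\infty$, and otherwise no blocks of that size are. Finally, consider a Tukey $g$-and-$h$ field with $h>0$, Matérn correlation of known smoothness and $d\le3$. Its location can be estimated at the root-$n$ rate from a grid in a bounded domain, even when scale, shape and range are only known to lie in a compact set.

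## 1. Introduction

The effective sample size (ESS) of $n$ correlated observations is the number of independent observations that would be equally informative. For the mean of a Gaussian field with correlation matrix $R$, it equals $1_n^TR^{-1}1_n$ (Vallejos and Osorio, 2014). This can be very small: under a Matérn model on a bounded domain, it stays bounded as $n$ grows. For datasets too large for full likelihood, Acosta et al. (2021) introduced a counterpart based on the Godambe information of a block likelihood. A recent extension of ESS to functional data is due to Alegría et al. (2026).

Our starting point is Mukerjee (2021), who compared two ways of forming the blocks. Row-wise (RW) blocking groups adjacent sites, whereas column-wise (CW) blocking spreads each block over the whole domain. His formulae and computations show CW blocking to be superior for Gaussian fields, and often almost fully efficient. Both he and Acosta et al. (2021) asked what happens for skewed or heavy-tailed fields, such as those of Xu and Genton (2017), and expected even a convenient expression for the Godambe information to be hard to find.

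We answer this question for pointwise transformations of Gaussian fields, where the Gaussian case turns out to be exceptional. Section 2 gives the information formulae. In Section 3 we show that a non-normal marginal law keeps the ESS for location above a fixed fraction of $n$, with no assumption on the positive definite matrix $R$. Section 4 gives matching upper and lower bounds on the loss from an arbitrary blocking of arbitrary sites, under a known Matérn correlation of any range. On grids with strong correlation and many blocks, CW blocking loses almost all the information, while RW blocking becomes efficient at the smallest possible order of block size. Section 5 shows that, under identifiability conditions, the extra information yields root-$n$ inference. Section 6 has some concluding remarks.

The mechanism is that the local variability of a transformed field depends on its level, and so reveals the location. In one dimension, for Markov processes under infill sampling, this is familiar from the estimation of diffusion coefficients (Dohnal, 1987; Genon-Catalot and Jacod, 1993). Our lower bound needs no Markov property, stationarity or limit. The closest earlier results on composite likelihood that we know of concern covariance parameters of Gaussian fields. Caragea and Smith (2007) and Stein (2013) studied contiguous blocks, Alegría (2024) compared block sizes numerically, and Bachoc et al. (2019) showed that pairwise likelihood can be inconsistent for the exponential model on an interval. Among our tools, the representation of a score as a Gaussian divergence is standard (Gobet, 2001), as is Wick's formula (Janson, 1997, Chapter 3).

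## 2. Preliminaries

Let $Z=(Z_1,\ldots,Z_n)^T$ be a Gaussian field at distinct sites $s_1,\ldots,s_n\in\mathbb R^d$, with mean zero, unit variances and positive definite correlation matrix $R=(r_{ij})$. We observe
$$X_i=\tau_\eta(Z_i),\qquad i=1,\ldots,n,$$
where $\eta$ is a $q\times1$ parameter, $\tau_\eta(z)$ is smooth in $(\eta,z)$, and its derivative $\tau_\eta'$ in $z$ is positive. Unless stated otherwise, $R$ is known. In the *location model*, $\eta=\mu$ and $\tau_\eta(z)=\mu+\tau(z)$. In the *$g$-and-$h$ model*, $\eta=(\mu,\sigma,g,h)$, with $\sigma,h>0$, and
$$\tau_\eta(z)=\mu+\sigma g^{-1}(e^{gz}-1)e^{hz^2/2},\tag{1}$$
which is defined by continuity at $g=0$.

Write $\psi(z)=\partial_\eta\tau_\eta(z)/\tau'_\eta(z)$, so that $\psi=1/\tau'$ in the location model. We assume throughout that $\psi$ and all its derivatives are square integrable under the standard normal law. Expand $\psi=\sum_{k\ge0}c_k\pi_k$ in the orthonormal Hermite polynomials. Then $\sum_k k^j|c_k|^2<\infty$ for every $j$. Define
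$$A(r)=\sum_{k\ge0}r^kc_kc_k^T,\qquad J=A(1)+A'(1).$$
Thus $A(r_{ij})=E\{\psi(Z_i)\psi(Z_j)^T\}$ and $A'(r_{ij})=E\{\psi'(Z_i)\psi'(Z_j)^T\}$.

Call the model *nondegenerate* if $A'(1)$ is positive definite, that is, if $x^T\psi$ is nonconstant for every $x\ne0$. The location model is nondegenerate precisely when $\tau$ is not affine, that is, when $X_i$ is not normal. The appendix verifies that (1) is nondegenerate and meets the integrability assumption.

For a symmetric matrix $M$, put
$$U_M(\psi)=\sum_{i,j}M_{ij}\{\psi(Z_i)Z_j-r_{ij}\psi'(Z_i)\}.$$
With $t_\eta=\tau_\eta^{-1}$ applied coordinatewise, the log-likelihood is, apart from a constant,
$$\log L(\eta)=-\tfrac12t_\eta(X)^TR^{-1}t_\eta(X)+\sum_i\log t_\eta'(X_i).\tag{2}$$
Since $\partial_\eta t_\eta=-\psi\circ t_\eta$, the score is $S=U_{R^{-1}}(\psi)$.

Now let $B=\{B_1,\ldots,B_m\}$ be a blocking, that is, a partition of the sites, with corresponding submatrices $R_{uv}$ of $R$. The block likelihood is the product of the $m$ marginal likelihoods. Its score is $U=U_W(\psi)$, where $W=\mathrm{diag}(R_{11}^{-1},\ldots,R_{mm}^{-1})$. Let $F=\mathrm{var}(S)$ be the Fisher information and $V=\mathrm{var}(U)$. The sensitivity matrix $H$ is the sum of the Fisher informations of the blocks, and the Godambe information is $G=HV^{-1}H$.

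**Proposition 1**. *We have $H=\mathrm{cov}(U,S)$, and*
$$F=\sum_{i,j}(R^{-1})_{ij}A(r_{ij})+nA'(1),\qquad H=\sum_{i,j}W_{ij}A(r_{ij})+nA'(1),$$
$$V=\sum_{i,j}\{(WRW)_{ij}A(r_{ij})+(WR)_{ij}(WR)_{ji}A'(r_{ij})\}.$$

*Proof.* The variable $\pi_k(Z_i)Z_j-r_{ij}\pi_k'(Z_i)$ is the Wick product $:\!Z_i^kZ_j\!:$ divided by $\sqrt{k!}$. It lies in the Wiener chaos of order $k+1$, so such variables are uncorrelated for different $k$. For the same $k$ and index pairs $(i,j)$, $(i',j')$, Wick's formula gives the covariance
$$r_{ii'}^kr_{jj'}+kr_{ii'}^{k-1}r_{ij'}r_{ji'}.\tag{3}$$
Summing, we get for symmetric $M$ and $M'$,
$$\mathrm{cov}\{U_M(\psi),U_{M'}(\psi)\}=\sum_{i,j}\{(MRM')_{ij}A(r_{ij})+(MR)_{ij}(M'R)_{ji}A'(r_{ij})\}.$$
Take $M,M'\in\{W,R^{-1}\}$ and use $\mathrm{tr}(WR)=n$. The formula for $F$, applied to each block, gives that for $H$. □

In particular, $J$ is the information in one observation. For $q=1$ we therefore define
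$$\mathrm{ESS}=F/J,\qquad \mathrm{ESS}_B=G/J,\qquad \mathrm{Eff}_B=\mathrm{ESS}_B/\mathrm{ESS}=\mathrm{corr}^2(U,S).$$
In the Gaussian location model $A$ is constant. Then $\mathrm{ESS}_B$ reduces to the formula of Acosta et al. (2021), and ESS to $\mathrm{ESS}_0=1_n^TR^{-1}1_n$. For general $q$, we fix any $a\ne0$ and let
$$\mathrm{Eff}_B=a^TF^{-1}a\,/\,a^TG^{-1}a.$$
This is the efficiency for $a^T\eta$ when all of $\eta$ is unknown.

Two consequences of (3) will be used repeatedly. Let $R^{\circ k}=(r_{ij}^k)$ and $v_k(M)=\mathrm{var}\,U_M(\pi_k)$. Take vectors $e_i$ in a Hilbert space with $\langle e_i,e_j\rangle=r_{ij}$, and put $Y_k(M)=\sum_{i,j}M_{ij}\,e_i^{\otimes k}\otimes e_j$. With sym denoting symmetrization of a tensor,
$$v_k(M)=(k+1)\|\mathrm{sym}\,Y_k(M)\|^2\le(k+1)\,\mathrm{tr}(MRMR^{\circ k}),\tag{4}$$
$$F=\mathrm{ESS}_0\,c_0c_0^T+\sum_{k\ge1}\{\mathrm{tr}(R^{-1}R^{\circ k})+kn\}c_kc_k^T.\tag{5}$$
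Inequalities between matrices refer to the nonnegative definite ordering.

## 3. Effective sample size without normality

### 3.1. A bound for every correlation matrix

**Theorem 1**. *Let $R$ be any positive definite correlation matrix of order $n$.*

(a) $F\ge\mathrm{ESS}_0\,c_0c_0^T+n(J-c_0c_0^T)$.

(b) *In the location model,*
$$\mathrm{ESS}\ge\gamma\,\mathrm{ESS}_0+(1-\gamma)n,\qquad\gamma=\frac{\{E\psi(Z_1)\}^2}{E\psi(Z_1)^2+E\psi'(Z_1)^2},$$
*and $\gamma<1$ unless the marginal law is normal. Moreover, $\inf_R\mathrm{ESS}/n\to1-\gamma$ as $n\to\infty$.*

(c) *If $R$ depends smoothly on further unknown parameters, however many, then the information on $\eta$ adjusted for these is at least $n\sum_{k\ge2}(k+1)c_kc_k^T$.*

*Proof.* Oppenheim's inequality states that $\det(M\circ M')\ge\det(M)\prod_iM'_{ii}$ for the entrywise product of nonnegative definite matrices (Horn and Johnson, 2013, Section 7.8). Hence $\det R^{\circ k}\ge\det R$ for $k\ge1$. By the inequality of arithmetic and geometric means,
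$$\mathrm{tr}(R^{-1}R^{\circ k})\ge n(\det R^{\circ k}/\det R)^{1/n}\ge n.$$
Now (5) yields (a) and the inequality in (b). Also, $\gamma=1$ only if $\psi$ is constant.

For the limit in (b), let all off-diagonal elements of $R$ equal $\rho=n^{-1/2}$. Then $\mathrm{ESS}_0\le1/\rho$ and $R^{\circ k}\le R/(1-\rho)$ for $k\ge1$. By (5), $\mathrm{ESS}\le\gamma/\rho+(1-\gamma)n/(1-\rho)$.

Finally, the score for any parameter of $R$ is a centred quadratic form in $Z$, so it lies in the second chaos. Projecting out such scores leaves the terms of $S$ with $k\ge2$ unchanged, and (c) follows. □

Thus correlation can remove at most the share $\gamma$ of the information in an independent sample. The normal law is the only one for which this share is everything.

### 3.2. The AR(1) model

Let $r_{ij}=\rho^{|i-j|}$, with $0<\rho<1$, and $n=mb$. The RW blocks are $m$ runs of $b$ consecutive sites, and the CW blocks are the residue classes modulo $m$. Denote their efficiencies by $\mathrm{Eff}_{\rm row}$ and $\mathrm{Eff}_{\rm col}$. In the location model, write
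$$\iota(\rho)=\frac{(1+\rho^2)A(1)-2\rho A(\rho)}{1-\rho^2}+A'(1),\qquad w(\rho)=\sum_{k\ge0}(k+1)c_k^2\,\frac{1+\rho^{k+1}}{1-\rho^{k+1}}.$$

**Proposition 2**. *In the location model with AR(1) correlation and fixed $\rho$,*

(a) $\mathrm{ESS}=1+(n-1)\iota(\rho)/J$;

(b) $\mathrm{Eff}_{\rm row}\to1$ *as $b\to\infty$*;

(c) $\mathrm{Eff}_{\rm col}\to J^2/\{\iota(\rho)w(\rho)\}$ *as $m\to\infty$, whatever $b$ may be. This limit equals 1 if and only if the marginal law is normal.*

*Proof.* Part (a) follows on inserting the tridiagonal matrix $R^{-1}$ in Proposition 1.

If $M$ vanishes outside a principal submatrix of order $n'$, then (4) gives $\mathrm{var}\,U_M(\psi)\le Jn'\|M\|^2\|R\|$ in operator norm. Here $\|R\|\le(1+\rho)/(1-\rho)$. For RW blocking, $W-R^{-1}$ has bounded norm and $n'\le2m$. So $\mathrm{var}(U-S)=O(m)=o(F)$, proving (b).

For CW blocking, $\|W-I\|=O(\rho^m)$, so $\mathrm{var}\{U-U_I(\psi)\}=o(n)$. By (3), $\mathrm{cov}\{U_I(\psi),S\}=nJ$ and $\mathrm{var}\,U_I(\psi)/n\to w(\rho)$. This gives the limit in (c). Let $\iota_k$ and $w_k$ be the coefficients of $c_k^2$ in $\iota(\rho)$ and $w(\rho)$. Then $\iota_0w_0=1$, while $\iota_k\ge k+1$ and $w_k>k+1$ for $k\ge1$. Since $J=\sum(k+1)c_k^2$, the Cauchy–Schwarz inequality completes the proof. □

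For the shifted lognormal law, $\tau(z)=(e^{gz}-1)/g$, we have $A(r)=\exp\{g^2(1+r)\}$. Table 1 shows that mild skewness already matters.

Table 1. *Limit of $\mathrm{Eff}_{\rm col}$ in the shifted lognormal location model. The limit of $\mathrm{Eff}_{\rm row}$ is 1 throughout.*

| $g$ | $\rho=0.6$ | $\rho=0.7$ | $\rho=0.8$ | $\rho=0.9$ |
|---|---|---|---|---|
| 0 | 1 | 1 | 1 | 1 |
| 0.1 | 0.95 | 0.92 | 0.87 | 0.74 |
| 0.2 | 0.84 | 0.76 | 0.64 | 0.44 |
| 0.5 | 0.57 | 0.44 | 0.30 | 0.15 |

**Remark 1**. In this example, $\mathrm{ESS}\to1+2(n-1)g^2/(1+g^2)$ as $\rho\to1$. The limit is 1 in the Gaussian case, and it exceeds $n$ when $|g|>1$ and $n>1$. □

## 4. The choice of blocks under Matérn correlation

### 4.1. Arbitrary sites and arbitrary blockings

Let $r_{ij}=K\{(s_i-s_j)/\phi\}$, where $\phi>0$ is the range and $K$ is the Matérn correlation function of smoothness $\nu>0$. Its spectral density is proportional to $(1+|\omega|^2)^{-\alpha}$, with $\alpha=\nu+d/2$. For a blocking $B$, define
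$$\Gamma_B=\sum_{u\ne v}\mathrm{tr}(R_{uu}^{-1}R_{uv}R_{vv}^{-1}R_{vu}),\qquad\Lambda_B=1_n^T(W-R^{-1})R(W-R^{-1})1_n.$$
The first quantity is the sum of all squared canonical correlations between distinct blocks. The second measures the error in the block score for a Gaussian mean. Neither involves the marginal law. Theorem 2, proved in the appendix, shows that they govern the efficiency.

**Theorem 2**. *For a nondegenerate model with Matérn correlation, there are constants $c,C>0$, depending only on $d$, $\nu$ and $\psi$, such that the following hold for all sites, all ranges and all blockings.*

(a) *For every $a\ne0$,*
$$c\,\frac{\Gamma_B}{n}\le\frac1{\mathrm{Eff}_B}-1\le C\,\frac{\Gamma_B+\Lambda_B}{n},$$
*and $\Lambda_B\le\mathrm{ESS}_0\,\Gamma_B$.*

(b) *In the location model the upper bound is also a lower bound, up to a constant:*
$$\frac1{\mathrm{Eff}_B}-1\ge c\,\frac{\Gamma_B+\Lambda_B}{n}.$$

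On a bounded domain with fixed range, $\mathrm{ESS}_0$ is bounded. The loss $1/\mathrm{Eff}_B-1$ is then of exact order $\Gamma_B/n$ for every component of $\eta$. An efficient blocking must therefore keep the blocks weakly correlated with one another. Spreading them over the same region does the opposite.

### 4.2. Row- and column-wise blockings of a grid

Let the sites form the grid $\{1,\ldots,N\}^d$, where $N=m_0b_0$, and put $m=m_0^d$, $b=b_0^d$. As in Mukerjee (2021, Section 5), RW blocking cuts the grid into $m$ cubes of side $b_0$, and CW blocking uses the $m$ residue classes modulo $m_0$. Note that $\phi^d$ is roughly the number of sites within one range of a given site. The next result is also proved in the appendix.

**Theorem 3**. *Consider a nondegenerate model with Matérn correlation on this grid, with $1\le\phi\le N$. There is a constant $C$, depending only on $d$, $\nu$ and $\psi$, such that:*

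(a) *every blocking into $m$ blocks has $\mathrm{Eff}_B\le Cb^2/\phi^d$;*

(b) $\mathrm{Eff}_{\rm col}\le C/\min(m,\phi^d)$.

(c) *Along any sequence with $\phi\to\infty$, the following are equivalent:* (i) *some sequence of blockings into $m$ blocks has $\mathrm{Eff}_B\to1$;* (ii) $\mathrm{Eff}_{\rm row}\to1$; (iii) $b^2/\phi^d\to\infty$.

Under infill sampling $\phi^d$ is of order $n$. Full efficiency is then attainable exactly when $b/\sqrt n\to\infty$. Also, by (b) and Theorem 1, CW blocking is then no better, up to a constant factor, than discarding all blocks but one.

**Remark 2**. Part (a) extends to marginal composite likelihoods with overlapping blocks of size at most $b$ and nonnegative weights $\beta_u$. Scale the weights so that $\sum\beta_u|B_u|=n$, let $W$ be the weighted sum of the matrices $R_{uu}^{-1}$ padded with zeros, and put $\Gamma_B=\mathrm{tr}(WRWR)-n$. The proof of Theorem 2 is unchanged. The counting argument for (a) gives $n+\Gamma_B\ge c(\sum\beta_u)^2\phi^d/n\ge cn\phi^d/b^2$. In particular, every such pairwise likelihood has efficiency $O(\phi^{-d})$. □

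## 5. Inference at the root-$n$ rate

With dependent data, large Fisher information need not imply accurate estimation, so a separate argument is required. Let the true value $\eta_0$ be interior to a compact box $\Theta\subset\mathbb R^q$, and let $R=R_n$. We impose two conditions.

(I) The function $\tau_\eta(z)$ is real analytic in $(\eta,z)$, and each $\tau_\eta$ maps $\mathbb R$ onto $\mathbb R$. The model is nondegenerate at $\eta_0$, and $t_\eta-t_{\eta_0}$ is nonconstant for every $\eta\ne\eta_0$ in $\Theta$.

(II) $\displaystyle\lim_{\delta\to0}\limsup_{n\to\infty}n^{-2}\#\{(i,j):r_{ij}>1-\delta\}=0$.

The appendix verifies (I) for the model (1). Condition (II) only prevents a positive fraction of all pairs from being almost perfectly correlated. It holds, for example, for a Matérn field on finer and finer grids in a fixed cube. Define
$$\mathcal C_\kappa=\Big\{\eta\in\Theta:L(\eta)^{1/2}\ge\kappa^{-1}n^{q/2}\int_\Theta L^{1/2}\Big\},\qquad\hat\eta=\frac{\int_\Theta\eta\,L(\eta)^{1/2}d\eta}{\int_\Theta L(\eta)^{1/2}d\eta}.$$

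**Theorem 4**. *Let* (I) *and* (II) *hold.*

(a) *The likelihood region $\mathcal C_\kappa$ has volume at most $\kappa n^{-q/2}$, and $\liminf_nP(\eta_0\in\mathcal C_\kappa)\to1$ as $\kappa\to\infty$.*

(b) *If the correlation is Matérn with fixed range and the sites lie in a fixed bounded set, then $\hat\eta-\eta_0=O_P(n^{-1/2})$.*

Part (a) involves no mixing assumption. The proof, given in the appendix, borrows the midpoint map from the transport proof of the Prékopa–Leindler inequality (cf. McCann, 1997). The use of $L^{1/2}$ follows Walker and Hjort (2001).

**Corollary 1**. *Consider the model* (1) *with Matérn correlation of known smoothness $\nu$ and unknown range $\phi_0$. Let $d\le3$, and let the sites lie in a fixed bounded set and satisfy* (II). *Compute $\hat\eta$ with an arbitrary fixed range $\phi_1$, and put $\lambda=(\phi_1/\phi_0)^\nu$. If $(\mu,\lambda\sigma,\lambda g,\lambda^2h)$ is interior to $\Theta$, then $\hat\mu-\mu=O_P(n^{-1/2})$.*

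*Proof.* On a bounded set in dimension $d\le3$, two centred Gaussian Matérn fields of smoothness $\nu$ have equivalent laws if they have the same value of variance$/\phi^{2\nu}$ (Zhang, 2004, Theorem 2). So the law of $Z$ is equivalent to that of $\lambda Z^*$, where $Z^*$ has unit variance and range $\phi_1$. By (1),
$$\tau_{(\mu,\sigma,g,h)}(\lambda z)=\tau_{(\mu,\lambda\sigma,\lambda g,\lambda^2h)}(z).$$
Theorem 4(b) thus gives the claim under the law of $\lambda Z^*$. Boundedness in probability is preserved under a fixed equivalent law. □

For a Gaussian field in the same setting, $\mu$ has no consistent estimator even when all other parameters are known, because $\mathrm{ESS}_0$ is bounded.

## 6. Concluding Remarks

For a Gaussian field, the information on location comes from large-scale variation, which spread-out blocks capture well. For a non-normal transformed field with strong correlation, most of it comes from variation between neighbouring sites, which they discard. This explains both the large ESS and the reversal of the preference between CW and RW blocking.

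Our results concern pointwise transformations and do not extend to all non-Gaussian fields. For instance, if $X$ contains an independent additive Gaussian component with covariance $\sigma^2R$, then the information on $\mu$ is at most $\mathrm{ESS}_0/\sigma^2$. Section 4 treats $R$ as known and without a nugget, and its constants are not explicit. It would be useful to remove these restrictions, and to find blockings of irregular sites that nearly minimize $\Gamma_B+\Lambda_B$ for a given block size.

## Appendix

In the proofs of Theorems 2 and 3, distances are measured in units of $\phi$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. This is the Sobolev space $H^\alpha(\mathbb R^d)$, with $\|f\|^2$ proportional to $\int|\hat f|^2(1+|\omega|^2)^\alpha d\omega$. Take $e_i=K(\cdot-s_i)$. An element of $\mathcal H^{\otimes j}$ is a function of $j$ points, and its inner product with $e_{i_1}\otimes\cdots\otimes e_{i_j}$ is its value at $(s_{i_1},\ldots,s_{i_j})$. Fix an integer $p>\alpha$. The constants $c,C$ may change from line to line.

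Let $P$ and $P_u$ be the orthogonal projections on the spans of all the $e_i$ and of those in block $u$, and put $T=\sum_uP_u$. Viewed as operators, $Y_1(R^{-1})=P$ and $Y_1(W)=T$. Also, $\Gamma_B=\sum_{u\ne v}\mathrm{tr}(P_uP_v)$ and $\mathrm{tr}\,T=n$. Hence, in Hilbert–Schmidt norm,
$$\|\beta T-\beta'P\|_{\rm HS}^2=\beta^2\Gamma_B+(\beta-\beta')^2n.\tag{A.1}$$
Let $f$ and $f_u$ be the functions of least norm that equal 1 at all sites and on block $u$, respectively. Then $\|f\|^2=\mathrm{ESS}_0$, $f_u=P_uf$, and
$$v_0(W-\beta R^{-1})=\|Tf-\beta f\|^2,\qquad\Lambda_B=\|Tf-f\|^2.\tag{A.2}$$

**Lemma 1**. (a) $R^{\circ k}\le k^{2\alpha+1}R$ *for $k\ge1$.* (b) $\mathrm{ESS}_0$ *is at most $C$ times the number of unit lattice cubes that contain a site. In particular, $\mathrm{ESS}_0\le Cn$.*

*Proof.* (a) The spectral density $\hat K$ is a radially decreasing probability density, and that of $K^k$ is its $k$-fold convolution. Among $k$ vectors with sum $\omega$, one has length at least $|\omega|/k$. So $\hat K^{*k}(\omega)\le k\hat K(\omega/k)\le k^{2\alpha+1}\hat K(\omega)$.

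(b) Take a smooth partition of unity consisting of the integer translates of one compactly supported function. Add those translates whose support contains a site. The sum equals 1 at the sites, and its squared $H^p$ norm is at most $C$ times the number of terms. □

The next lemma is the key step. It shows that the symmetrization in (4) cannot cause much cancellation, whatever the sites are.

**Lemma 2**. *For each $k\ge1$ there is $\epsilon_k>0$, depending only on $k$, $d$ and $\nu$, such that for all sites and all symmetric $M$,*
$$\epsilon_k\|Y_1(M)\|^2\le v_k(M)\le(k+1)k^{2\alpha+1}\|Y_1(M)\|^2.$$

*Proof.* Write $Y=Y_1(M)$, a symmetric function of two points with $\|Y\|^2=\mathrm{tr}(MRMR)$. The upper bound follows from (4) and Lemma 1(a). As $v_1(M)=2\|Y\|^2$, it remains to prove the lower bound for $k\ge2$.

Let $\chi(x)=\exp(-|x|^2)$. The following linear maps are bounded:

1. $Q(x,y)\mapsto Q(x,x)$, from $\mathcal H^{\otimes2}$ to $\mathcal H$;
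2. $w(x)\mapsto w(x)\chi(y-x)$, from $\mathcal H$ to $\mathcal H^{\otimes2}$;
3. $Q(x,y)\mapsto Q(x,y)/\{1+\chi(x-y)^{k-1}\}$, on $\mathcal H^{\otimes2}$.

The first is the adjoint of the linear map sending $K(\cdot-x)$ to $K(\cdot-x)^{\otimes2}$, which is bounded by Lemma 1(a) with $k=2$. For the other two, use $1+|\omega+\xi|^2\le2(1+|\omega|^2)(1+|\xi|^2)$. The image under the second map has Fourier transform $\hat w(\omega+\xi)\hat\chi(\xi)$, and $\hat\chi$ decays rapidly. The multiplier in the third map is 1 plus a Schwartz function of $x-y$. That function is an integral of the multipliers $e^{i\xi\cdot(x-y)}$, whose norms grow polynomially in $\xi$, against a rapidly decaying weight.

Now define
$$w(x)=\frac{Y(x,x)}{k(k+1)},\qquad Q(x,y)=\frac{Y(x,y)-\frac12k(k-1)\chi(x-y)\{w(x)+w(y)\}}{k\{1+\chi(x-y)^{k-1}\}},$$
$$\Phi(x_0,\ldots,x_k)=\sum_{i\ne j}Q(x_i,x_j)\prod_{l\ne i,j}\chi(x_l-x_i).$$
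Both $Q$ and $\Phi$ are symmetric, and $Q(x,x)=w(x)$. The three maps give $\|Q\|\le C_k\|Y\|$. Applying the second map $k-1$ times, tensored with the identity, gives $\|\Phi\|\le C_k\|Y\|$.

Splitting the sum according to whether $i$, $j$ or neither is the last index,
$$\Phi(x,\ldots,x,y)=k(k-1)w(x)\chi(x-y)+kQ(x,y)\{1+\chi(x-y)^{k-1}\}.$$
Therefore $\Phi(x,\ldots,x,y)+\Phi(y,\ldots,y,x)=2Y(x,y)$. Since $M$ and $\Phi$ are symmetric,
$$\langle\mathrm{sym}\,Y_k(M),\Phi\rangle=\sum_{i,j}M_{ij}\Phi(s_i,\ldots,s_i,s_j)=\sum_{i,j}M_{ij}Y(s_i,s_j)=\|Y\|^2.$$
So $\|\mathrm{sym}\,Y_k(M)\|\ge\|Y\|/C_k$, and (4) completes the proof. □

*Proof of Theorem* 2. By Proposition 1,
$$H=(1_n^TW1_n)c_0c_0^T+\sum_{k\ge1}\{\mathrm{tr}(WR^{\circ k})+kn\}c_kc_k^T.$$
Lemma 1 gives $0\le\mathrm{tr}(WR^{\circ k})\le k^{2\alpha+1}n$ and, applied to each block, $0\le1_n^TW1_n\le Cn$. By nondegeneracy, $cnI\le H\le CnI$. The same holds for $F$, which is the case $m=1$.

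Put $\Delta=V-HF^{-1}H$ and $x=H^{-1}a$. Then $a^T(G^{-1}-F^{-1})a=x^T\Delta x$. Hence $1/\mathrm{Eff}_B-1$ lies between two positive constant multiples of $x^T\Delta x/(n|x|^2)$. Because $H=\mathrm{cov}(U,S)$, orthogonality of the chaoses yields
$$x^T\Delta x=\min_y\mathrm{var}(x^TU-y^TS)=\min_y\sum_{k\ge0}v_k\{(x^Tc_k)W-(y^Tc_k)R^{-1}\}.\tag{A.3}$$

(a) Take $y=x$. By Lemma 2, (A.1) and (A.2), the sum is at most $C|x|^2(\Gamma_B+\Lambda_B)$. For any $y$, Lemma 2 and (A.1) show that it is at least $\Gamma_B\sum_{k\ge1}\epsilon_k(x^Tc_k)^2$. This is at least $c|x|^2\Gamma_B$, because $c_1,c_2,\ldots$ span $\mathbb R^q$. Lastly, $\Lambda_B=\|(T-P)f\|^2\le\Gamma_B\,\mathrm{ESS}_0$.

(b) Here $q=1$ and $c_0=E\{1/\tau'(Z_1)\}>0$. With $y=\beta x$, the sum in (A.3) is at least
$$cx^2\{\|Tf-\beta f\|^2+\Gamma_B+(1-\beta)^2n\}.$$
On the other hand, $\Lambda_B\le2\|Tf-\beta f\|^2+C(1-\beta)^2n$ by Lemma 1(b). □

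**Lemma 3**. *Let $0<\varepsilon\le1$. Suppose two finite sets of sites lie in cubes of side at most $\ell$, and the distance between the cubes is $\varrho\ge\varepsilon\ell$. Then the corresponding projections $P',P''$ satisfy $\mathrm{tr}(P'P'')\le C_\varepsilon e^{-\varrho/2}$, with $C_\varepsilon$ depending only on $\varepsilon$, $d$ and $\nu$.*

*Proof.* Since $K(x)\propto\int_0^\infty u^{\nu-1}\exp\{-u-|x|^2/(4u)\}du$, any derivative of $K$ of order $j$ is bounded by
$$C\int_0^\infty u^{\nu-1-j/2}\exp\{-u-|x|^2/(8u)\}du.$$
This is at most $Ce^{-|x|/2}$ for $|x|\ge1/2$, and at most $C|x|^{2\nu-j}$ for $j>2\nu$.

We have $\mathrm{tr}(P'P'')=\sum_{i,j}\{\iint K(x-y)\,dw_i(x)\,dw_j'(y)\}^2$, where $(w_i)$ and $(w_j')$ are bases of the signed measures on the two sets, orthonormal under $K$. Now suppose two systems are orthonormal under any covariance with spectral density at least $c(1+|\omega|^2)^{-p}$. Then $\|\sum\beta_iw_i\|_{H^{-p}}^2\le C\sum\beta_i^2$, and likewise for $(w_j')$. Consequently, for every smooth compactly supported $\Phi$,
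$$\sum_{i,j}\Big(\iint\Phi\,dw_i\,dw_j'\Big)^2\le C\|\Phi\|_{H^{2p}(\mathbb R^{2d})}^2.\tag{A.4}$$

If $\varrho>1$, let $\Phi$ be $K(x-y)$ times cutoffs that equal 1 on the cubes and vanish at distance $1/4$ from them. Then (A.4) gives the bound $C(1+\ell)^{2d}e^{-\varrho}\le C_\varepsilon e^{-\varrho/2}$.

If $\varrho\le1$, then $\ell\le1/\varepsilon$. Rescale so that the cubes have side at most 1, and replace $K$ by $K_\ell(x)=\ell^{-2\nu}K(\ell x)$. This does not change canonical correlations. The spectral density of $K_\ell$ is a fixed multiple of $(\ell^2+|\omega|^2)^{-\alpha}$, so (A.4) applies with a constant $C_\varepsilon$. Restrict both spaces of measures to those annihilating polynomials of degree less than $p$. The codimensions are bounded, so the trace decreases by at most $C$.

On these subspaces we may subtract from $K_\ell(x-y)$ its Taylor polynomial of degree $2p-1$ at a point of the product of the cubes. Indeed, each monomial has degree less than $p$ in $x$ or in $y$. On the product of the $\varepsilon/3$-neighbourhoods of the cubes, which is convex and has bounded diameter, the derivatives of order $2p$ are bounded by $C_\varepsilon$. Hence so are all lower derivatives of the remainder. Multiply the remainder by cutoffs and apply (A.4). □

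*Proof of Theorem* 3. By Theorem 2(a),
$$1/\mathrm{Eff}_B\ge c(n+\Gamma_B)/n=c\|T\|_{\rm HS}^2/n.\tag{A.5}$$

(a) Divide the domain into at most $2^dn/\phi^d$ unit cubes, and choose one site from each block. By the Cauchy–Schwarz inequality, at least $m^2\phi^d/(2^dn)-m$ ordered pairs of distinct chosen sites share a cube. For such a pair, $\mathrm{tr}(P_uP_v)$ is at least the squared correlation of the two sites, which is at least $c$. So
$$\Gamma_B/n\ge c(2^{-d}\phi^d/b^2-1/b),\tag{A.6}$$
and (A.5) gives (a).

(b) Each CW block is a grid of spacing $\delta=m_0/\phi$. If $\delta\ge1/(p+3)$, the row sums of $R_{uu}$ are bounded, so $R_{uu}\le CI$. Then $\|T\|_{\rm HS}^2\ge c\sum_{i,j}r_{ij}^2\ge cn\phi^d$.

If $\delta<1/(p+3)$, then $b_0>p+3$, as $\phi\le N$. The domain, of side $b_0\delta$, contains at least $cb$ disjoint cubes $x_j+(0,(p+3)\delta)^d$. Let $\zeta$ be smooth, supported in $(0,p+3)^d$, and equal to the $p$th power of the first coordinate on $[1,p+2]^d$. Put $\zeta_j(x)=\delta^\nu\zeta\{(x-x_j)/\delta\}$. The supports are disjoint, so interpolation between $L^2$ and $H^p$ gives
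$$\Big\|\sum_j\beta_j\zeta_j\Big\|^2\le C\delta^{2\nu+d-2\alpha}\sum_j\beta_j^2=C\sum_j\beta_j^2.\tag{A.7}$$

Every block has $p+1$ consecutive sites, along the first axis, in $x_j+[\delta,(p+2)\delta]^d$. The $p$th difference at these sites takes the value $p!\,\delta^\nu$ on $\zeta_j$. Its squared norm as a functional on $\mathcal H$ is
$$\int|1-e^{i\delta\omega_1}|^{2p}\hat K(\omega)d\omega\le C\int\min(1,\delta|\omega|)^{2p}|\omega|^{-2\alpha}d\omega\le C\delta^{2\nu}.$$
Hence $\|P_u\zeta_j\|^2\ge c$ for all $u$ and $j$, and $\langle T\zeta_j,\zeta_j\rangle\ge cm$. By (A.7),
$$\|T\|_{\rm HS}^2\ge c\sum_j\langle T\zeta_j,\zeta_j\rangle^2\ge cbm^2=cnm.$$
In both cases (A.5) gives (b).

(c) Clearly (ii) implies (i). If (i) holds, then $b\to\infty$ by (a), and $\Gamma_B/n\to0$ by Theorem 2. So (A.6) gives (iii).

Suppose (iii) holds, so that again $b\to\infty$. The RW blocks lie in a lattice of cubes of side $\ell=b_0/\phi$. The distances $\varrho_{uv}$ between these cubes satisfy $\sum_ve^{-\varrho_{uv}/4}\le C(1+\ell^{-d})$. For cubes that do not touch, apply Lemma 3 with $\varepsilon=1$.

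For cubes that touch, first delete from $B_u$ the sites within distance $\varepsilon\ell$ of the boundary of its cube. There are at most $2d(\varepsilon+1/b_0)b$ of them, and each deletion lowers $\mathrm{tr}(P_uP_v)$ by at most 1. Lemma 3 applies to what remains. Altogether,
$$\Gamma_B/n\le C_\varepsilon/b+C\phi^d/b^2+C(\varepsilon+1/b_0).$$
As $\varepsilon$ is arbitrary, $\Gamma_B/n\to0$.

Next, Lemma 1(b) gives $\|f\|^2\le Cn/\phi^d$ and $\|f_u\|^2\le C(1+\ell^d)$. Also $|\langle f_u,f_v\rangle|\le C\|f_u\|\|f_v\|e^{-\varrho_{uv}/4}$, by Lemma 3 if the cubes do not touch and trivially otherwise. Therefore
$$\Lambda_B\le2\Big\|\sum_uf_u\Big\|^2+2\|f\|^2\le Cm(\ell^d+\ell^{-d})+Cn\phi^{-d}\le Cn(\phi^{-d}+\phi^d/b^2).$$
So $\Lambda_B/n\to0$, and Theorem 2(a) gives (ii). □

*Proof of Theorem* 4. Write $l_\eta=\log t_\eta'-\log t_{\eta_0}'$ and $D(\eta)=\sum_i\log\cosh\{l_\eta(X_i)/2\}$.

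*Step 1.* The map $\bar t=(t_\eta+t_{\eta_0})/2$ is an increasing diffeomorphism of $\mathbb R$. Let $\bar L$ be the density of $\bar t^{-1}(Z)$. The Gaussian density is log-concave, and $\bar t'=(t'_\eta t'_{\eta_0})^{1/2}\cosh(l_\eta/2)$. So $\{L(\eta)L(\eta_0)\}^{1/2}e^{D(\eta)}\le\bar L$ at every data vector. Integrating, we obtain for every $R$,
$$E\big[\{L(\eta)/L(\eta_0)\}^{1/2}e^{D(\eta)}\big]\le1.\tag{A.8}$$

*Step 2.* We show that for each $\varepsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-3\varepsilon$,
$$D(\eta)\ge cn|\eta-\eta_0|^2\quad\text{for all }\eta\in\Theta.\tag{A.9}$$

Let $Q_n(\delta)$ be the largest fraction of the $Z_i$ in an interval of length $\delta$. Then
$$EQ_n(\delta)^2\le n^{-2}\sum_{i,j}P(|Z_i-Z_j|\le\delta)\le n^{-2}\#\{(i,j):r_{ij}>1-\delta\}+\sqrt\delta.$$
By (II), there are $\delta_j>0$ with $\limsup_nP\{Q_n(\delta_j)>1/j\}\le\varepsilon2^{-j}$, for $j=1,2,\ldots$. By Markov's inequality, there is $z_0$ such that, with probability at least $1-\varepsilon$, three quarters of the $Z_i$ lie in $[-z_0,z_0]$.

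Consider the functions $l_\eta\circ\tau_{\eta_0}/|\eta-\eta_0|$, for $\eta\ne\eta_0$, together with their limits $-x^T\psi'$, $|x|=1$, as $\eta\to\eta_0$. They form a compact subset of $C[-z_0,z_0]$. By (I), each is analytic and not identically zero, so it has finitely many zeros there. Choose $j\ge1$ at least four times their number, and remove an open interval of length $\delta_j$ around each zero. On the remainder, the function and all functions close to it are bounded away from zero.

A finite subcover involves finitely many $j$. Hence, with the stated probability, every function in the family exceeds a common positive constant in absolute value at $n/2$ or more of the $Z_i$ in $[-z_0,z_0]$. Since $\log\cosh(x/2)\ge cx^2$ on bounded sets, (A.9) follows.

*Step 3.* By (A.8), the expectation of $\{L(\eta)/L(\eta_0)\}^{1/2}$ over the event (A.9) is at most $\exp(-cn|\eta-\eta_0|^2)$. Therefore
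$$\int_\Theta|\eta-\eta_0|^j\{L(\eta)/L(\eta_0)\}^{1/2}d\eta=O_P(n^{-(q+j)/2}),\qquad j=0,1.\tag{A.10}$$
The case $j=0$ is the coverage statement in (a). The volume bound is Markov's inequality for Lebesgue measure.

*Step 4.* For (b), put $w(z)=t_\eta\{\tau_{\eta_0}(z)\}-z$. By (2),
$$\log\frac{L(\eta_0)}{L(\eta)}=U_{R^{-1}}(w)+\tfrac12w(Z)^TR^{-1}w(Z)+\sum_i[w'(Z_i)-\log\{1+w'(Z_i)\}].$$
A Matérn field has continuous paths, so $\max_i|Z_i|=O_P(1)$. On the event $\max_i|Z_i|\le z_1$, we may multiply $w$ by a fixed smooth compactly supported cutoff. After this, $w$ and each of its derivatives are uniformly $O(|\eta-\eta_0|)$. The computation leading to (5), together with Lemma 1, gives
$$E\{w(Z)^TR^{-1}w(Z)\}\le\mathrm{var}\,U_{R^{-1}}(w)\le Cn|\eta-\eta_0|^2.$$
So, for large $n$, the expectation of $|\log\{L(\eta_0)/L(\eta)\}|$ over this event is bounded uniformly on the ball $|\eta-\eta_0|\le n^{-1/2}$. Its average over the ball is thus $O_P(1)$. By Jensen's inequality,
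$$\int_\Theta\{L(\eta)/L(\eta_0)\}^{1/2}d\eta\ge n^{-q/2}\exp\{-O_P(1)\}.$$
Dividing (A.10), with $j=1$, by this bound proves (b). □

*Verification of the conditions for the model* (1). We have
$$\tau_\eta'(z)=\sigma e^{hz^2/2}\{e^{gz}+hz(e^{gz}-1)/g\}.$$
For $h>0$ the expression in braces is bounded away from zero. So $\tau_\eta$ is an analytic diffeomorphism of $\mathbb R$, and $\psi$ and its derivatives grow at most exponentially. Also,
$$\tau_\eta(z)=\mu+\sigma\{z+gz^2/2+(g^2/6+h/2)z^3+\cdots\}.\tag{A.11}$$
We use the fact that functions $\exp(\beta z^2+\beta'z)$ with distinct $(\beta,\beta')$ are linearly independent over the polynomials.

If $t_\eta-t_{\eta_0}$ equals a constant $z_*$, then $\tau_\eta(z+z_*)=\tau_{\eta_0}(z)$ for all $z$. Linear independence gives $\mu=\mu_0$. Putting $z=0$ gives $z_*=0$, and then (A.11) gives $\eta=\eta_0$.

Similarly, if $x^T\psi$ equals a constant $z_*$, then $x^T\partial_\eta\tau_\eta=z_*\tau_\eta'$. Linear independence shows that the $\mu$-component of $x$ is zero. Putting $z=0$ gives $z_*=0$, and then (A.11) gives $x=0$. Thus the model is nondegenerate and (I) holds. □
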